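# OBSERVABILITY OF PARABOLIC EQUATIONS FROM A SINGLE POINT FOR ALMOST EVERY TIME-DEPENDENT POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the state of an advection-diffusion equation from its history at one fixed point. The equation is in divergence form, has bounded measurable, uniformly elliptic coefficients, and carries Dirichlet conditions on a bounded Lipschitz domain of any dimension. To its reaction coefficient we add an explicit random function of space and time, which can be taken infinitely smooth and arbitrarily small. We prove that, almost surely, for every interior point and every set of times of positive measure, the $L^2$-norm of the final state is bounded by a multiple of the $L^1$-norm of the readings. For time-independent self-adjoint operators in two or more dimensions this inequality fails at every point. For the perturbed equation we also show that, almost surely, the readings determine the initial value, and one point source drives any initial value to zero. The results are applied to Tikhonov regularization with data from one sensor.

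*2020 Mathematics Subject Classification.* Primary 35R30, 93B07; Secondary 35K10, 65M32.

## 1. Introduction

Let $u$ solve

$$
\partial_tu+A(t)u+V(x,t)u=0\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0, \tag{1.1}
$$

where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and

$$
A(t)u=-\nabla\cdot(a\nabla u+bu)+\tilde b\cdot\nabla u+cu
$$

is uniformly elliptic. The coefficients and the potential $V$ are known, while $u_0$ is not. A sensor at $x\in\Omega$ records $u(x,t)$ for $t$ in a set $E\subset(0,T)$. We ask whether this record determines $u_0$, and whether it determines the current state stably, in the sense that

$$
\|u(T)\|_{L^2(\Omega)}\le C\int_E|u(x,t)|\,dt\qquad\text{for all }u_0\in L^2(\Omega). \tag{1.2}
$$

The question comes from the work of Drăgănescu and Dupont [7]. Their multilevel preconditioners are motivated by the reconstruction of a pollutant from sparsely placed sensors, and by data assimilation, where an initial value is fitted to partial measurements in order to obtain the whole current state. They allow time-dependent coefficients, but in their parabolic application the final state is measured everywhere. This leaves open how much sparse sensors reveal.

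The classical results on fixed point sensors are mostly negative. For the one-dimensional heat equation, the validity of such an estimate depends on arithmetic properties of $x$ [6]. For time-independent self-adjoint operators with $d\ge2$, Müntz's theorem rules out (1.2) at every point, whatever the coefficients (see [3] and Example 6.4). Generic simplicity of the spectrum [20] can then give uniqueness, but not stability. Moving sensors have been studied as a remedy [9].

Positive results are available when $u$ is observed on a large set. Carleman estimates give observability from open sets [8, 13]. Space-time sets of positive measure are treated in [1] for the heat equation, and in [21] for the heat equation with a bounded space-time potential. These results need a regular principal part. Backward uniqueness also requires regularity [15, 4], and both it and unique continuation can fail for Hölder continuous coefficients [16].

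In this article we show that both obstructions, the small size of the sensor and the roughness of the coefficients, disappear for almost every time-dependent potential. We fix arbitrary bounded measurable coefficients and draw $V$ from the distribution in Condition 2.2. Almost surely, (1.2) then holds for every $x$ and every $E$ of positive measure, and the record determines $u_0$. One null set serves all points, time sets and initial values. For a window of short length $h$, the constant in (1.2) grows at most like $\exp(Ch^{-1}\ln^{10}(1/h))$. Up to the logarithm, this is the classical order for the heat equation observed on an open set. To our knowledge, (1.2) is new for $d\ge2$ even when $A=-\Delta$.

We should point out the limits of the result. The potential depends on both space and time. The constant in (1.2) depends on its realization, and in general cannot stay bounded as $V\to0$. The proof does not exhibit a particular good potential.

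No Carleman estimate is used. We first construct a large potential that carries many independent concentration peaks from one small ball to another. Analyticity transfers the resulting determinant bound to most small potentials, a device used for random non-self-adjoint operators by Sjöstrand [18]. We then compare the number of directions in which $V$ moves a solution with the number of parameters needed to describe slowly decaying solutions. Such comparisons are familiar from embedding theory; see [11] for point observations on finite-dimensional attractors. Finally, frequencies are summed as in [13, 17], and backward uniqueness follows from a divergent series reminiscent of the Osgood condition in [4].

Section 2 contains the hypotheses and standard estimates. Section 3 bounds singular values of the solution operator from below. Observation on a small ball is treated in Section 4, and observation at a point in Section 5, where the main result, Theorem 5.1, is proved. Section 6 gives applications to regularization and control. The notation is summarized in Appendix A.

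## 2. Notation and problem formulation

We write $\|\cdot\|$ for the $L^2(\Omega)$-norm and the associated operator norm, $\sigma_k$ for the $k$th largest singular value, and $1_B$ for multiplication by the indicator of $B$. Balls in $\mathbb R^d$ are denoted by $B(x,r)$, and Euclidean balls in space-time by $\mathcal B(y,r)$. A ball $B(x,R)$ is *$R_0$-admissible* if $R_0\le R\le1$ and $B(x,2R)\subset\Omega$.

**Condition 2.1.** The set $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded connected Lipschitz domain. The coefficients $a,b,\tilde b,c$ are real, bounded and measurable on $\Omega\times\mathbb R$. The matrix $a$ is symmetric, and $a\ge\nu I$ for some $\nu>0$.

Coefficients given only for $0<t<T$ may be extended in any way that preserves these bounds.

Fix $\chi\in C_c^\infty((-1,1)^{d+1})$ with $\chi\ge0$ and $\sum_{n\in\mathbb Z^{d+1}}\chi(\cdot-n)=1$. For $y=(x,t)$ put $\chi_{j,n}(y)=\chi(2^j(y-y_*)-n)$, where the origin $y_*$ is arbitrary. We call these functions the *bumps of level $j$*.

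**Condition 2.2.** The potential is

$$
V=\sum_{j\ge1}\gamma_j\sum_{n\in\mathbb Z^{d+1}}\xi_{j,n}\chi_{j,n},
$$

where the $\xi_{j,n}$ are independent and uniformly distributed on $[-1,1]$. The weights satisfy $\gamma_j>0$, $\sum\gamma_j\le1$ and $\ln(1/\gamma_j)\le C\psi(j)$, where either $\psi(j)=j\ln(2+j)$ or $\psi(j)=j$.

The first choice of $\psi$ allows $\gamma_j=\varepsilon/j!$. Then $V\in C^\infty$, and $V\to0$ with all derivatives as $\varepsilon\to0$. The second allows $\gamma_j=\varepsilon2^{-(l+1)j}$, which gives a small potential in $C^l$.

Constants $C,c_0,c_1,\dots$ are positive and depend only on $T$ and the data in these two conditions. Further dependence is displayed, as in $C_q$ or $C(\xi)$.

Adding a constant to $c$ multiplies solutions by an exponential in time, and affects only the constants in our final results. In Sections 2–5 we may therefore assume that the bilinear form $\mathfrak a$ of $A(t)+V$ satisfies

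$$
\mathfrak a(t;v,v)\ge\tfrac\nu2\|\nabla v\|^2\qquad\text{for all }v\in H^1_0(\Omega)\text{ and all }\xi. \tag{2.1}
$$

Let $S(t,s)$ be the solution operator of (1.1), and let $S_W(t,s)$ be the one with $V+W$ in place of $V$. We use the following standard facts for $0\le s<t\le T+1$. Their constants are uniform in $\xi$.

**[a] Energy estimates.** For bounded $W\ge0$, the operator $S_W(t,s)$ is a contraction, and solutions satisfy $\nu\int_s^t\|\nabla u\|^2\le\|u(s)\|^2$. The same holds for the adjoint equation. Put $[W]=\int_s^t\|W(\cdot,t')\|_\infty\,dt'$. By Duhamel's formula,

$$
\|S_W(t,s)-S_{W'}(t,s)\|\le[W-W']\qquad(W,W'\ge0). \tag{2.2}
$$

The map $z\mapsto S_{zW}(t,s)$ is entire, with norm at most $e^{|z|[W]}$.

**[b] Aronson's bounds** [2]. The kernel $G(x,t;x',s)$ of $S(t,s)$ solves the equation in $(x,t)$ and the adjoint equation in $(x',s)$. With $\tau=t-s$,

$$
0\le G\le C\tau^{-d/2}e^{-|x-x'|^2/(C\tau)}, \tag{2.3}
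$$

$$
G\ge C^{-1}\tau^{-d/2}\quad\text{if }|x-x'|\le\sqrt\tau\text{ and }B(x',4\sqrt\tau)\subset\Omega. \tag{2.4}
$$

In particular,

$$
\|S(t,s)v\|_\infty+\|S(t,s)^*v\|_\infty\le C\tau^{-d/4}\|v\|. \tag{2.5}
$$

**[c] Interior Hölder continuity** [2, 12]. There is $\alpha\in(0,1]$ such that a solution $v$ of the equation, or of its adjoint, in $B(x,r)\times(t-r^2,t+r^2)$, $r\le1$, satisfies there

$$
|v(x',t')-v(x,t)|\le C\Big(\frac{|x'-x|+|t'-t|^{1/2}}r\Big)^\alpha\sup|v|. \tag{2.6}
$$

The next lemma is the classical volume contraction estimate [19, Chapter V]. See [10] for the role of such bounds in inverse problems.

**Lemma 2.3.** *For all $k\ge1$ we have $\sigma_k(S(t,s))\le\exp(-c_0(t-s)k^{2/d})$.*

*Proof.* Assume $\sigma_k>0$. Let $\Gamma$ be the Gram determinant of the solutions starting from the first $k$ right singular vectors, and let $e_1,\dots,e_k$ be an orthonormal basis of their current span. By (2.1) and the growth of the Dirichlet eigenvalues of $-\Delta$,

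$$
(\ln\Gamma)'=-2\sum_i\mathfrak a(e_i,e_i)\le-2c_0k^{1+2/d}.
$$

The claim follows from $\Gamma(s)=1$ and $\Gamma(t)\ge\sigma_k^{2k}$. $\square$

**Lemma 2.4.** *Let $v$ solve the equation, or its adjoint, near the closure of $\mathcal B(y_0,2r)$, with $r\le1$. Suppose that $v(y_0)\ne0$ and $|v|\le e^N|v(y_0)|$ on this ball, with $N\ge1$. Then $\mathcal B(y_0,2r)$ contains a ball of radius $C^{-1}(r/N)^2$ on which $v$ has one sign and $|v|\ge|v(y_0)|/2$.*

*Proof.* Let $y_1$ maximize $|v(y)|e^{-N|y-y_0|/r}$ on the closed ball. Then $|y_1-y_0|\le r$ and $|v(y_1)|\ge|v(y_0)|$. Moreover, $|v|\le e|v(y_1)|$ on $\mathcal B(y_1,r/N)$. Apply (2.6) at $y_1$ with radius $r/(2N)$. $\square$

Events asserting the existence of a solution with given properties will be projections of Borel sets. They are measurable for the completed probability measure, so Fubini's theorem applies to them.

## 3. Singular values of the solution operator

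In this section we show that Lemma 2.3 is sharp up to logarithmic factors in the exponent, with high probability, even when the initial and final states are confined to very small balls.

**Theorem 3.1.** *Assume Conditions 2.1 and 2.2, and let $q\ge1$. Let $k$ be sufficiently large, depending on $q$, and put $\kappa=k^{2/d}$, $L=\ln\kappa$. Let $B,B'$ be $\kappa^{-q}$-admissible balls, and let $0\le s<t\le T+1$ with $t-s\ge\kappa^{-1/2}L^{3/2}$. Then, with probability at least $1-\kappa^{-q}$,*

$$
\sigma_k\big(1_{B'}S(t,s)1_B\big)\ge\exp\big(-C_q\kappa(t-s)\psi(L)\big). \tag{3.1}
$$

### 3.1. Transport of peaks

An *$r$-configuration* is a finite list $X=(x_i)$ of points of $\Omega$ whose distances from each other and from $\partial\Omega$ are at least $r$. Let $\epsilon\in(0,1/10)$ be a constant, to be fixed in the next lemma. Put

$$
\rho=\epsilon^{1+1/\alpha}r,\qquad \phi_i(x)=(1-|x-x_i|/\rho)_+.
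$$

Let $P$ be the orthogonal projection onto the span of the $\phi_i$, and define the cone

$$
\mathcal C(X,r)=\{v:\|v-Pv\|\le\|Pv\|\}.
$$

A *move* consists of an $r$-configuration $X$, an $r'$-configuration $X'$ of the same size, and a time interval $(t,t+\tau)$, such that

$$
r\le1,\qquad r/2\le r'\le2r,\qquad |x_i-x_i'|\le\epsilon r,\qquad(\epsilon r)^2\le\tau\le2(\epsilon r)^2.
$$

Primes mark the objects attached to $(X',r')$.

**Lemma 3.2.** *There are $\epsilon,\mu\in(0,1)$, independent of the number of points, with the following property. For every move there is a function $W\ge0$ on $\mathbb R^{d+1}$, independent of $\xi$ and zero outside the time interval of the move, with $[W]\le C$ and Lipschitz constant at most $Cr^{-4}$, such that every operator $U$ with $\|U-S_W(t+\tau,t)\|\le\mu$ satisfies*

$$
Uv\in\mathcal C(X',r'),\qquad\|P'Uv\|\ge\mu\|Pv\|\qquad\text{for all }v\in\mathcal C(X,r).
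$$

*Proof.* Until $\epsilon$ is fixed, constants are independent of it. Put $\theta=\epsilon^{d/\alpha}$, which is comparable to $(\rho/\sqrt\tau)^d$. Write $S=S(t+\tau,t)$, $\phi=\sum\phi_i$, $\phi'=\sum\phi_i'$, and

$$
U_0v=\sum_iG(x_i',t+\tau;x_i,t)\langle v,\phi_i\rangle\phi_i'.
$$

Then $U_0=P'U_0P$, and (2.4) gives $\|U_0v\|\ge c_1\theta\|Pv\|$.

Split $\phi'S\phi-U_0$ into blocks according to the supports of the peaks. By (2.3), and (2.6) in each variable, a diagonal block has norm at most $C\theta(\rho/\sqrt\tau)^\alpha\le C\epsilon\theta$. For $i\ne l$, the block $(i,l)$ has norm at most

$$
C\theta\exp\big(-|x_i-x_l|^2/(C\epsilon^2r^2)\big).
$$

Since the points are $r$-separated, these bounds sum to at most $C\epsilon\theta$ in every row and column. Schur's test gives

$$
\|\phi'S\phi-U_0\|\le C\epsilon\theta. \tag{3.2}
$$

We imitate multiplication by $\phi$ and $\phi'$ with two short pulses of absorption. Let

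$$
f=-\ln\max(\phi,\epsilon\theta),\qquad f'=-\ln\max(\phi',\epsilon\theta).
$$

Their gradients are bounded by $g=2/(\epsilon\theta\rho)\ge1$. Let $\tau_0=(\epsilon\theta/g)^2\le\tau/2$, and let $\omega$ be the tent function of integral one on $[0,\tau_0]$. Define

$$
W(x,t')=f(x)\omega(t'-t)+f'(x)\omega(t+\tau-t'),\qquad
\Phi(x,t')=-f(x)+\int_t^{t'}W(x,t'')\,dt''.
$$

Thus $\Phi$ equals $-f$ initially, vanishes between the pulses, and equals $f'$ at the end.

Let $u$ solve the equation with the additional potential $W$. Then $v=e^\Phi u$ solves the equation with the form $\mathfrak a(e^{-\Phi}v,e^\Phi w)$. This form differs from $\mathfrak a(v,w)$ only during the pulses, and then by at most

$$
Cg\big(\|\nabla v\|\|w\|+\|v\|\|\nabla w\|\big)+Cg^2\|v\|\|w\|.
$$

Since $g^2\tau_0\le1$, Gronwall's inequality gives $\sup\|v\|^2+\int\|\nabla v\|^2\le C\|v(t)\|^2$. Testing with solutions of the unmodified adjoint equation, we obtain

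$$
\|v(t+\tau)-Sv(t)\|\le Cg\sqrt{\tau_0}\,\|v(t)\|=C\epsilon\theta\|v(t)\|.
$$

Hence $\|S_W(t+\tau,t)-e^{-f'}Se^{-f}\|\le C\epsilon\theta$. The functions $e^{-f},e^{-f'}$ differ from $\phi,\phi'$ by at most $\epsilon\theta$, so (3.2) yields

$$
\|S_W(t+\tau,t)-U_0\|\le C\epsilon\theta.
$$

Fix $\epsilon$ so that the right-hand side is at most $\mu:=c_1\theta/8<1$. For $v\in\mathcal C(X,r)$ we then have $\|(U-U_0)v\|\le3\mu\|Pv\|$. Therefore

$$
\|P'Uv\|\ge5\mu\|Pv\|,\qquad\|(I-P')Uv\|\le3\mu\|Pv\|.
$$

The bounds on $W$ follow from its definition. $\square$

### 3.2. From one large potential to most small ones

We now prove Theorem 3.1.

*Proof.* Fix a ball $B_0$ of radius at most one whose double lies in $\Omega$. A $\kappa^{-q}$-admissible ball can be joined to $B_0$ by a Lipschitz path of $C^{-1}\kappa^{-q}$-admissible balls $B(x(\varsigma),R(\varsigma))$ such that

$$
|\dot x|+|\dot R|\le R,\qquad0\le\varsigma\le C_qL.
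$$

To see this, enlarge the ball until its radius is comparable to its distance from the boundary. Then slide it along an interior cone, with proportionally growing radius, until it has a fixed size. Connectedness completes the path.

Choose a set $Y$ of $2k$ points in $B(0,1/2)$ with mutual distances at least $c_2\kappa^{-1/2}$. Then $x(\varsigma)+R(\varsigma)Y$ is an $r$-configuration with $r=c_2\kappa^{-1/2}R(\varsigma)$. An increment of $\varsigma$ of size at most $\epsilon c_2\kappa^{-1/2}/2$ defines a move.

In this way we travel from $B$ to $B_0$, and from $B_0$ to $B'$, in at most $C_q\kappa^{1/2}L$ moves. Their total duration is at most $C_q\kappa^{-1/2}L\le(t-s)/2$. We spend the remaining time in $B_0$, using moves with $X'=X$. The interval $(s,t)$ is thus filled by $N\le C_q\kappa(t-s)$ moves.

Let $W$ be the sum of the corresponding potentials. Its size and Lipschitz constant are at most $\kappa^{C_q}$. For a suitable $j\le C_qL$, the function

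$$
W'=\sum_nW(y_*+2^{-j}n)\chi_{j,n}
$$

therefore satisfies $|W-W'|\le\mu$ on $\Omega\times(s,t)$. Here we sum only over bumps that meet this cylinder. Also $W'\ge0$ and $[W']\le CN$.

Let $P_0,P_N$ be the first and last projections. Their ranges lie in $L^2(B)$ and $L^2(B')$, respectively. In orthonormal bases of these ranges, define the entire function

$$
\Delta_\xi(z)=\det\big(P_NS_{zW'}(t,s)P_0\big).
$$

By (2.2), Lemma 3.2 applies to $S_{W'}$ on every move. Consequently, for every $\xi$,

$$
|\Delta_\xi(1)|\ge\mu^{2kN},\qquad|\Delta_\xi(z)|\le e^{CkN}\quad(|z-1|\le2e).
$$

We recall Cartan's estimate [14, Lecture 11]. If $F$ is entire and $|F|\le e^H|F(1)|$ on $|z-1|\le2e$, then for $0<\varrho<1$ we have $|F|\ge|F(1)|e^{-H\ln(C/\varrho)}$ on $|z-1|\le1$, outside discs whose radii sum to at most $\varrho$. It follows that

$$
|\Delta_\xi(z)|\ge\exp\big(-CkN\ln(C/\varrho)\big) \tag{3.3}
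$$

for all $z\in[0,1]$ outside a set of measure at most $2\varrho$.

Adding $zW'$ to $V$ amounts to replacing $\xi$ by $\xi+zw$, where the deterministic sequence $w$ is supported on level $j$. By Condition 2.2, $\|w\|_{\ell^1}\le e^{C_q\psi(L)}$. We have $\Delta_\xi(z)=\Delta_{\xi+zw}(0)$, and the laws of $\xi$ and $\xi+zw$ differ in total variation by at most $z\|w\|_{\ell^1}$. Averaging over $z\in[0,z_0]$, where $z_0\le1$, gives

$$
\mathbb P\big(\text{(3.3) fails at }z=0\big)\le z_0\|w\|_{\ell^1}+2\varrho/z_0.
$$

Take $z_0=\kappa^{-q}/(2+2\|w\|_{\ell^1})$ and $\varrho=z_0\kappa^{-q}/4$. With probability at least $1-\kappa^{-q}$ we get $|\Delta_\xi(0)|\ge e^{-C_qkN\psi(L)}$.

Finally, $P_NS(t,s)P_0$ is a contraction between spaces of dimension $2k$. Hence $|\Delta_\xi(0)|\le\sigma_k(1_{B'}S(t,s)1_B)^k$, and (3.1) follows. $\square$

## 4. Observation on a small ball

Theorem 3.1 produces many visible solutions, but does not exclude invisible ones. In this section we pass to a bound for all solutions with a given decay rate. We call a nonzero solution $u=S(\cdot,t_1)v$ *$\lambda$-slow on $(t_1,t_0)$* if

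$$
\|u(t_0)\|\ge e^{-\lambda(t_0-t_1)}\|u(t_1)\|.
$$

From now on,

$$
L=\ln\lambda,\qquad m=\big\lceil(4\lambda/c_0)^{d/2}\big\rceil.
$$

**Theorem 4.1.** *Assume Conditions 2.1 and 2.2. For each $q\ge1$ there is $C_q$ such that the following holds for sufficiently large $\lambda$. Let $B'$ be a $\lambda^{-q}$-admissible ball, let $0\le t_1<t_0\le t\le T+1$, and suppose that*

$$
\max\big\{\sqrt\lambda L^4,\ C_q\lambda(t-t_0)\psi(L)\big\}\le\eta\le\lambda(t_0-t_1). \tag{4.1}
$$

*Then, with probability at least $1-\lambda^{-q}$, every solution that is $\lambda$-slow on $(t_1,t_0)$ satisfies*

$$
\|1_{B'}u(t)\|\ge e^{-\eta}\|u(t_0)\|. \tag{4.2}
$$

We first note that slow solutions are described by few parameters.

**Lemma 4.2.** *Let $(t_1+t_0)/2\le s_0\le t_0$. There is a subspace $\mathcal F$ of dimension at most $m$, determined by $S(s_0,t_1)$, such that every solution that is $\lambda$-slow on $(t_1,t_0)$ satisfies*

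$$
\operatorname{dist}(u(s_0),\mathcal F)\le e^{-\lambda(t_0-t_1)}\|u(s_0)\|.
$$

*Proof.* Take the span of the first $m$ left singular vectors of $S(s_0,t_1)$. By Lemma 2.3 the distance is at most $e^{-2\lambda(t_0-t_1)}\|u(t_1)\|$. Now use slowness and $\|u(t_0)\|\le\|u(s_0)\|$. $\square$

*Proof of Theorem 4.1.* **Step 1: a region where the solution is large.** Put $\tau=\lambda^{-2}$ and $\ell=\lambda^{-1/2}L^2$. By (4.1), $t_0-t_1\ge6\ell$. Fix a grid of mesh $\tau$ in $[t_0-3\ell,t_0-2\ell]$. It has more than $\lambda^{3/2}$ intervals. For a slow solution, $\ln\|u\|$ decreases by at most $\lambda(T+1)$ on $(t_1,t_0)$. Hence some grid point $s_0$ satisfies $\|u(s_0+\tau)\|\ge\|u(s_0)\|/e$.

Write $s=s_0+\tau$ and $s_1=s_0+2\tau$, and normalize $\|u(s_0)\|=1$. By (2.5), $|u|\le C\lambda^{d/2}$ after time $s-\tau/2$. A boundary layer of width $C^{-1}\lambda^{-d}$ therefore carries at most half of $\|u(s)\|^2$. At some point outside this layer, $|u(\cdot,s)|\ge C^{-1}$.

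By (2.6) there is $p=p(d,\alpha)$ such that, with $R=\lambda^{-p}$, some $x\in R\mathbb Z^d$ satisfies

$$
|u|\ge C^{-1}\quad\text{on}\quad Q:=\overline{\mathcal B((x,s),3R)}\subset\Omega\times(s-\tau/2,s+\tau/2). \tag{4.3}
$$

There are at most $\lambda^C$ possible pairs $(s_0,x)$. Fix one, and put

$$
B=B(x,R),\qquad Z=1_{B'}S(t,s_1),\qquad k=3m,\qquad D=\eta/8.
$$

Then $k^{2/d}$ is comparable to $\lambda$, and $\ell\le t-s\le t-t_0+3\ell$. We apply Theorem 3.1 with a sufficiently large exponent. By (4.1) and $\psi(L)=o(L^2)$, the bound

$$
\sigma_k\big(ZS(s_1,s)1_B\big)\ge e^{-D} \tag{4.4}
$$

holds for all pairs at once with probability at least $1-\lambda^{-q}/2$.

It remains to prove, for a fixed pair, that the following event has probability at most $e^{-\sqrt\lambda}$: (4.4) holds, and some slow solution with $\|u(s_0)\|=1$ satisfies (4.3) and $\|Zu(s_1)\|\le e^{-\eta}$. We call this event *bad*.

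**Step 2: the potential moves the observation in $k$ directions.** Choose $j\le CL$ so that every ball furnished by Lemma 2.4 with $r=R$ and $N=\lambda^2$ contains the support of a bump of level $j$. Let $\zeta\in[-1,1]^M$, $M\le\lambda^C$, list the coefficients of the level-$j$ bumps supported in $Q$. We condition on all other coefficients. This fixes $Z$ and the space $\mathcal F$ of Lemma 4.2.

Define $\Psi_v(\zeta)=ZS(s_1,s_0)v$, which is linear in $v$. By Duhamel's formula,

$$
\|\Psi_v'(\zeta)h\|\le\|v\|\,|h|_\infty,\qquad
\|(\Psi_v'(\zeta)-\Psi_v'(\tilde\zeta))h\|\le\|v\|\,|\zeta-\tilde\zeta|_\infty|h|_\infty. \tag{4.5}
$$

Let $\zeta$ be bad, let $u$ be a corresponding solution, and put $v=u(s_0)$. Let $\mathcal G$ be the span of the first $k$ left singular vectors of the operator in (4.4). For a unit vector $g\in\mathcal G$, the adjoint solution

$$
w(t')=S(s_1,t')^*Z^*g
$$

satisfies $\|1_Bw(s)\|\ge e^{-D}$. Thus $|w(y_0)|\ge e^{-D}$ at some $y_0\in B\times\{s\}$, while $|w|\le C\lambda^{d/2}$ on $Q$.

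By Lemma 2.4, $w$ has one sign and $|w|\ge e^{-D}/2$ on the support of one of our bumps $\chi_{j,n}$. By (4.3), $u$ also has one sign there. Therefore

$$
\big|\langle\partial_{\zeta_n}\Psi_v(\zeta),g\rangle\big|
=\gamma_j\Big|\iint\chi_{j,n}uw\Big|\ge e^{-D-C\psi(L)}.
$$

Since $g$ was arbitrary, the projection of $\Psi_v'(\zeta)$ onto $\mathcal G$ is a $k\times M$ matrix whose $k$th singular value is at least $e^{-D-C\psi(L)}$.

Choose a set $J$ of $k$ columns with maximal absolute determinant. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Restriction to $J$ thus reduces the $k$th singular value by a factor of at most $\sqrt{kM}$. Since $D\ge\sqrt\lambda$,

$$
\|\Psi_v'(\zeta)h\|\ge4e^{-2D}|h|_\infty\qquad\text{for all }h\text{ supported in }J. \tag{4.6}
$$

**Step 3: counting.** Take an $e^{-\eta}$-net in the unit ball of $\mathcal F$ with at most $(3e^\eta)^m$ elements. By Lemma 4.2 and (4.1), some element $\bar v$ satisfies $\|v-\bar v\|\le2e^{-\eta}$. From (4.5) and (4.6),

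$$
\|\Psi_{\bar v}(\zeta)\|\le3e^{-\eta},\qquad
\|\Psi_{\bar v}'(\zeta)h\|\ge2e^{-2D}|h|_\infty\quad(\operatorname{supp}h\subset J). \tag{4.7}
$$

Fix $\bar v$. We estimate the probability that (4.7) holds for some $J$ of size $k$. Partition $[-1,1]^M$ into equal cubes of side between $e^{-2D}/2$ and $e^{-2D}$. In a cube containing a point that satisfies (4.7), fix the set $J$ of one such point. By (4.5), any two points of this cube that differ only in the coordinates $J$ satisfy

$$
\|\Psi_{\bar v}(\zeta^1)-\Psi_{\bar v}(\zeta^2)\|\ge e^{-2D}|\zeta^1-\zeta^2|_\infty.
$$

Within the cube, the sections of $\{\|\Psi_{\bar v}\|\le3e^{-\eta}\}$ in these $k$ directions thus have $\ell^\infty$-diameter at most $6e^{2D-\eta}$. This set occupies at most the fraction $(12e^{4D-\eta})^k$ of the cube.

Summing over the cubes and the net, we bound the probability of the bad event by

$$
(3e^\eta)^m\big(12e^{-\eta/2}\big)^{3m}
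=\big(3\cdot12^3e^{-\eta/2}\big)^m\le e^{-\sqrt\lambda}.\qquad\square
$$

## 5. Observation at a single point

In this section we replace the small ball by a point and remove the restriction to slow solutions.

**Theorem 5.1.** *Assume Conditions 2.1 and 2.2. Almost surely, the following statements hold for all solutions of (1.1) with $u_0\in L^2(\Omega)$.*

**[a]** *For every $x\in\Omega$ and every measurable $E\subset(0,T)$ of positive measure,*

$$
\|u(T)\|\le C(\xi,x,E)\int_E|u(x,t)|\,dt.
$$

**[b]** *For every $x\in\Omega$ and $0<h\le t\le T$,*

$$
\|u(t)\|\le C(\xi,x)\exp\big(Ch^{-1}\ln^{10}(2+h^{-1})\big)\int_{t-h}^t|u(x,t')|\,dt'.
$$

**[c]** *The operator $S(T,0)$ is injective. Hence $u_0=0$ whenever, for some $x\in\Omega$, the function $u(x,\cdot)$ vanishes on a subset of $(0,T)$ of positive measure.*

**[d]** *If $\psi(j)=j$, then for each $s\in(0,T)$ there is a deterministic $\vartheta>0$ such that $\|u_0\|\le1$ and $\|u(T)\|\le\delta<1$ imply*

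$$
\|u(s)\|\le C(\xi,s)\exp(-|\ln\delta|^\vartheta).
$$

The modulus in [d] has the form obtained in [5] for coefficients that are log-Lipschitz in time and regular in space.

### 5.1. Slow solutions at a point

By Theorem 4.1, a slow solution cannot be too small throughout a tiny neighborhood of the sensor. Each short time interval then gives the potential a new opportunity to change the reading. We use many more intervals than there are parameters in Lemma 4.2.

**Lemma 5.2.** *Let $q\ge1$, let $\lambda$ be sufficiently large, and put $\eta=\sqrt\lambda L^4$. Let $0\le t_1<t_0\le T$ with $t_0-t_1\ge\lambda^{-1/2}L^5$. With probability at least $1-\lambda^{-q}$, every solution that is $\lambda$-slow on $(t_1,t_0)$ and every $x\in\Omega$ with $\operatorname{dist}(x,\partial\Omega)\ge1/\lambda$ satisfy*

$$
\big|\{t\in(t_0,t_0+1/\lambda):|u(x,t)|\ge e^{-4\eta}\|u(t_0)\|\}\big|\ge\frac1{16\lambda}. \tag{5.1}
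$$

*Proof.* Put $M=\lceil\lambda^{d+2}\rceil$ and $r=(4M\lambda)^{-1/2}\le\lambda^{-2}$. For $0\le i<M$ define

$$
s_i=t_0+4ir^2,\qquad I_i=(s_i+r^2,s_i+2r^2),\qquad J_i=(s_i+3r^2,s_i+4r^2).
$$

We shall vary the potential during $I_i$ and read the sensor during $J_i$.

**Step 1: bumps near the sensor.** Apply Theorem 4.1 at the midpoints of all $I_i$, to all balls of radius $r/4$ that are centered in $(r/(4\sqrt d))\mathbb Z^d$ and whose doubles lie in $\Omega$. There are at most $\lambda^C$ cases, and (4.1) holds in each. All the conclusions therefore hold on an event $\mathcal E$ of probability at least $1-\lambda^{-q}/2$.

On $\mathcal E$, let $u$ be slow with $\|u(t_0)\|=1$, and let $x$ be as in the statement. One of these balls lies in $B(x,r/2)$. So, at the midpoint of each $I_i$, we have $|u|\ge e^{-\eta}$ somewhere in $B(x,r/2)$. Also $|u|\le Cr^{-d/2}$ after time $t_0+r^2$.

Use Lemma 2.4 with $r^2/5$ in place of $r$ and $N=\lambda$. For a deterministic level $j\le CL$ and every $i$, it gives a bump supported in $B(x,3r/4)\times I_i$ on whose support $u$ has one sign and $|u|\ge e^{-\eta}/2$.

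**Step 2: reduction to finitely many solutions and points.** Let $\zeta^i$ list the coefficients of the level-$j$ bumps supported in $\Omega\times I_i$. Condition on all coefficients outside these groups. This fixes the space $\mathcal F$ of Lemma 4.2 at time $t_0$.

Choose an $e^{-4\eta}$-net in the unit ball of $\mathcal F$, and an $e^{-5\eta/\alpha}$-net in the set of allowed points $x$. There are at most $(3e^{4\eta})^me^{C\eta}$ pairs $(v,\bar x)$ of net elements. Put $u_v=S(\cdot,t_0)v$ and $\delta=C_1r^{-d/2}e^{-4\eta}$, with $C_1$ sufficiently large. Let $\mathcal A_i(v,\bar x)$ be the event that both of the following hold:

(i) on the support of some level-$j$ bump contained in $B(\bar x,r)\times I_i$, the function $u_v$ has one sign and $|u_v|\ge e^{-\eta}/4$;

(ii) $|u_v(\bar x,t)|\le\delta$ on at least half of $J_i$.

Suppose that $\mathcal E$ occurs and (5.1) fails for some $u,x$, with $\|u(t_0)\|=1$. Since $1/(16\lambda)=Mr^2/4$, at least $M/2$ indices $i$ have $|u(x,t)|<e^{-4\eta}$ on at least half of $J_i$.

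We have $\lambda(t_0-t_1)\ge4\eta$, so Lemma 4.2 gives a net element $v$ with $\|u(t_0)-v\|\le2e^{-4\eta}$. Let $\bar x$ be a net point nearest to $x$. By (2.5) and (2.6),

$$
|u-u_v|\le Cr^{-d/2}e^{-4\eta}\ \text{ after time }t_0+r^2,\qquad
|u(x,t)-u(\bar x,t)|\le e^{-4\eta}\ \text{ on }J_i.
$$

Together with Step 1, this shows that at least $M/2$ of the events $\mathcal A_i(v,\bar x)$ occur.

**Step 3: the probability of one small reading.** Fix $v,\bar x,i$, a time $t\in J_i$, and a bump $\chi_{j,n}$ supported in $B(\bar x,r)\times I_i$. Regard $f(z)=u_v(\bar x,t)$ as a function of the coefficient $z$ of this bump alone. Duhamel's formula and (2.5) give

$$
f'(z)=-\gamma_j\int G(\bar x,t;y)\chi_{j,n}(y)u_v(y)\,dy,\qquad|f''|\le H:=Cr^{-d/2}.
$$

By (2.4), $G\ge C^{-1}r^{-d}$ on the support of the bump. Whenever this bump satisfies (i), we therefore have $|f'(z)|\ge\sigma:=e^{-\eta-C\psi(L)}$.

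Divide $[-1,1]$ into at most $5H/\sigma$ intervals of length at most $\sigma/(2H)$. On an interval containing a point with $|f'|\ge\sigma$, we have $|f'|\ge\sigma/2$ throughout. Hence

$$
\big|\{z:|f(z)|\le\delta,\ |f'(z)|\ge\sigma\}\big|\le20H\delta/\sigma^2\le e^{-2\eta+C\psi(L)}.
$$

Integrate over $t\in J_i$ and the other coordinates of $\zeta^i$, use Markov's inequality, and sum over the at most $\lambda^C$ bumps. This yields

$$
\mathbb P\big(\mathcal A_i(v,\bar x)\mid\zeta^0,\dots,\zeta^{i-1}\big)\le e^{-\eta}.
$$

The event $\mathcal A_i(v,\bar x)$ depends only on $\zeta^0,\dots,\zeta^i$. The probability that at least $M/2$ of these events occur, for some pair $(v,\bar x)$, is therefore at most

$$
(3e^{4\eta})^me^{C\eta}\,2^Me^{-M\eta/2}.
$$

Since $m\le C\lambda^{d/2}$ and $M\ge\lambda^{d+2}$, this is less than $\lambda^{-q}/2$. $\square$

### 5.2. Recovery of the current state

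*Proof of Theorem 5.1 [a], [b].* Put

$$
\lambda_i=4^ii^{12},\qquad
\eta_i=\sqrt{\lambda_i}\ln^4\lambda_i\le C2^ii^{10},\qquad
\Lambda_i=2^{-i-2}\lambda_i=2^{i-2}i^{12}.
$$

Apply Lemma 5.2, with $q=3$ and $\lambda=\lambda_i$, to all pairs $t_1<t_0$ in $\lambda_i^{-1}\mathbb Z\cap[0,T]$ with $t_0-t_1\ge2^{-i-2}$. Its hypothesis holds for large $i$, and there are at most $C\lambda_i^2$ pairs. By the Borel–Cantelli lemma, almost surely all the conclusions hold for $i\ge i_0(\xi)$. Increase $i_0$ so that

$$
32\lambda_ie^{4\eta_i}\le e^{\Lambda_{i-2}}\qquad(i\ge i_0). \tag{5.2}
$$

The rest of the argument is deterministic.

Given $x$ and $E$, let $t_*\in(0,T)$ be a density point of $E$. Choose $i_1\ge i_0$ with $\operatorname{dist}(x,\partial\Omega)\ge1/\lambda_{i_1}$ such that, for $i\ge i_1$, the interval

$$
\mathcal I_i=(t_*+2^{-i},t_*+2^{1-i})
$$

lies in $(0,T)$ and satisfies $|\mathcal I_i\setminus E|\le|\mathcal I_i|/100$. Write

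$$
y_i=\|u(t_*+2^{1-i})\|,\qquad\mathcal O=\int_E|u(x,t)|\,dt.
$$

The sequence $y_i$ is bounded and nondecreasing. We may assume $y_{i_1}>0$. We claim that, for $i\ge i_1$,

$$
y_i\ge e^{-\Lambda_i}y_{i+2}\quad\Longrightarrow\quad y_i\le32\lambda_ie^{4\eta_i}\mathcal O. \tag{5.3}
$$

Let $t_1$ be the first grid point not below $t_*+2^{-i-1}$. The grid intervals contained in $\mathcal I_i$ cover at least half of it. Hence $E$ fills at least $31/32$ of one of them, say $(t_0,t_0+1/\lambda_i)$. We have $t_0-t_1\ge2^{-i-2}$ and

$$
\|u(t_0)\|\ge y_i\ge e^{-\Lambda_i}\|u(t_1)\|,
$$

so $u$ is $\lambda_i$-slow on $(t_1,t_0)$. The set in (5.1) meets $E$ in measure at least $1/(32\lambda_i)$, which proves (5.3).

Let $i$ be the first of $i_1,i_1+2,i_1+4,\dots$ for which the hypothesis of (5.3) holds. It exists because $y_i$ is bounded. If $i>i_1$, then (5.2) and (5.3) give

$$
y_{i_1}\le y_{i-2}<e^{-\Lambda_{i-2}}y_i\le\mathcal O.
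$$

If $i=i_1$, we use (5.3) directly. In both cases,

$$
y_{i_1}\le32\lambda_{i_1}e^{4\eta_{i_1}}\mathcal O\le\exp(C2^{i_1}i_1^{10})\,\mathcal O. \tag{5.4}
$$

Since $\|u(T)\|\le y_{i_1}$, this proves [a].

For [b] take $E=(t-h,t)$ and $t_*=t-h$. Let $i_1\ge i_0$ be the least integer with $\operatorname{dist}(x,\partial\Omega)\ge1/\lambda_{i_1}$ and $2^{1-i_1}\le h$. Then $\mathcal I_i\subset E$ for $i\ge i_1$, and $\|u(t)\|\le y_{i_1}$. Either $i_1\le C(\xi,x)$ or $2^{i_1}\le4/h$, so [b] follows from (5.4). $\square$

### 5.3. Recovery of earlier states

*Proof of Theorem 5.1 [c], [d].* Fix a rational $s_*\in(0,T)$. For large $n$ put

$$
\lambda=2^n/s_*,\qquad\eta=2^n,\qquad\tau_n=c_3/\psi(n).
$$

If $c_3=c_3(s_*)$ is small enough, Theorem 4.1 applies with $q=1$, $B'=B_0$, $t_1=0$ and $t=t_0+2\tau_n$, for every $t_0\in\{s_*,s_*+\tau_n,\dots\}\cap[0,T]$. The total failure probability is at most $C(s_*)\psi(n)2^{-n}$, which is summable.

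Round an arbitrary time down to this grid and use the monotonicity of $\|u\|$. We find that, almost surely, for all $n\ge n_0(\xi,s_*)$, all $t\in[s_*,T]$ and all solutions with $\|u_0\|\le1$,

$$
\|u(t)\|\ge e^{-2^n}\quad\Longrightarrow\quad\|u(t+\tau_n)\|\ge e^{-2^{n+1}}. \tag{5.5}
$$

We discard the exceptional null sets for all rational $s_*$.

If $0<\|u_0\|\le1$, continuity gives a rational $s_*$ with $u(s_*)\ne0$. The hypothesis of (5.5) then holds at $s_*$ for some $n\ge n_0$. For both choices of $\psi$ we have $\sum\tau_n=\infty$. Finitely many applications of (5.5) thus show that $u(T)\ne0$. Together with [a], this proves [c].

Now let $\psi(n)=n$, and choose a rational $s_*\in(0,s]$. There is a deterministic integer $M$ such that $\sum_{l=n}^{Mn-1}\tau_l\ge T$ for all $n$. Write $\|u(s_*)\|=e^{-Y}$, and start (5.5) at the least $n\ge n_0$ with $2^n\ge Y$. We obtain

$$
|\ln\delta|\le2^{Mn}\le\max(2^{n_0},2Y)^M.
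$$

Since $\|u(s)\|\le e^{-Y}$, statement [d] holds with $\vartheta=1/(2M)$. $\square$

## 6. Applications to regularization and control

In this section we return to the regularized inverse problem of [7], now with one sensor. For $x\in\Omega$ and $0<T_0<T$ define

$$
K:L^2(\Omega)\to L^2(T_0,T),\qquad Ku_0=u(x,\cdot).
$$

Given data $f$ and $\beta>0$, let $u_\beta$ minimize $\|Kv-f\|_{L^2(T_0,T)}^2+\beta\|v\|^2$. The associated scaled Hessian is $H_\beta=I+\beta^{-1}K^*K$.

### 6.1. The regularized inverse problem

The eigenvalues of $H_\beta$ above $2$ count the components for which the data outweigh the regularization.

**Corollary 6.1.** *Assume Conditions 2.1 and 2.2. Almost surely, for all $x$ and $T_0$, the operator $K$ is injective, and for all sufficiently large $k$,*

$$
C(T_0)^{-1}k^{2/d}\le-\ln\sigma_k(K)\le Ck^{2/d}\psi(\ln k).
$$

*Thus $H_\beta$ has $(\ln(1/\beta))^{d/2+o(1)}$ eigenvalues above $2$ as $\beta\to0$. The same count holds when the entire final state is observed.*

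*Proof.* Injectivity is Theorem 5.1[c]. By Theorem 5.1[a] and (2.5),

$$
C(\xi,x,T_0)^{-1}\|S(T,0)v\|\le\|Kv\|_{L^2(T_0,T)}\le C(T_0)\|S(T_0/2,0)v\|.
$$

The min-max principle gives the same inequalities for singular values. Apply Lemma 2.3 for the upper bounds. For the lower bounds, apply Theorem 3.1 with $q=d$ and the Borel–Cantelli lemma. $\square$

Example 6.5 of [7] shows, for the one-dimensional heat equation with full final data, that later states are reconstructed better than the initial one. The next result gives rates for later states from one sensor.

**Corollary 6.2.** *Assume Conditions 2.1 and 2.2. Almost surely the following holds for all $x$ and $T_0$. If $\|u_0\|\le1$, $\|f-Ku_0\|_{L^2(T_0,T)}\le\delta<1$ and $\beta=\delta^2$, then*

$$
\|S(T,0)(u_\beta-u_0)\|\le C(\xi,x,T_0)\,\delta.
$$

*If also $\psi(j)=j$, then for each $s\in(0,T)$ there is $\vartheta>0$ such that*

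$$
\|S(s,0)(u_\beta-u_0)\|\le C(\xi,x,T_0,s)\exp(-|\ln\delta|^\vartheta).
$$

*Proof.* Comparison with $u_0$ shows that the minimum of the functional is at most $2\delta^2$. Hence $\|u_\beta-u_0\|\le3$ and $\|K(u_\beta-u_0)\|_{L^2(T_0,T)}\le3\delta$. Apply Theorem 5.1[a] and [d] to $(u_\beta-u_0)/3$. $\square$

### 6.2. Control by one source

**Corollary 6.3.** *Assume Conditions 2.1 and 2.2. Almost surely, for every $x\in\Omega$, every measurable $E\subset(0,T)$ of positive measure and every $u_0\in L^2(\Omega)$, there is a scalar control $g\in L^\infty(0,T)$, zero outside $E$, such that the solution of*

$$
\partial_tu+A(t)u+Vu=g(t)\delta_x,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0,
$$

*defined by Duhamel's formula, satisfies $u(T)=0$. Moreover, $\|g\|_\infty\le C(\xi,x,E)\|u_0\|$.*

*Proof.* Shrink $E$ so that it stays away from $T$. The time-reversed adjoint equation satisfies Conditions 2.1 and 2.2. By Theorem 5.1[a], every $w(t)=S(T,t)^*w_T$ satisfies

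$$
\|w(0)\|\le C(\xi,x,E)\|w(x,\cdot)\|_{L^1(E)}.
$$

Thus $w(x,\cdot)|_E\mapsto-\langle u_0,w(0)\rangle$ is a well-defined bounded functional on a subspace of $L^1(E)$. By the Hahn–Banach theorem it is represented by some $g\in L^\infty(E)$ with the stated bound. Since $w_T$ is arbitrary,

$$
S(T,0)u_0+\int_Eg(t)G(\cdot,T;x,t)\,dt=0.\qquad\square
$$

### 6.3. The role of time dependence

We end with the classical obstruction [3], which shows that a time-independent perturbation could not replace $V$.

**Example 6.4.** Let $d\ge2$ and $b=\tilde b=0$, and let $a$ and $c+V$ be independent of time. Denote the eigenpairs of $A+V$ by $(\mu_k,\varphi_k)$. Suppose that (1.2) holds for some $x$ with $E=(T_0,T)$. Then no eigenfunction vanishes at $x$, so all eigenvalues are simple.

Since $\mu_k\le Ck^{2/d}$, the reciprocals of the positive eigenvalues have infinite sum. By Müntz's theorem, $e^{-\mu_1t}$ is a uniform limit on $[T_0,T]$ of linear combinations of the $e^{-\mu_kt}$, $k\ge2$. We obtain solutions with $\langle u_0,\varphi_1\rangle=1$ whose readings tend to zero, although $\|u(T)\|\ge e^{-\mu_1T}$. This contradicts (1.2).

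## Appendix A. Notation summary

| Symbol | Meaning | Defined in |
|---|---|---|
| $\chi_{j,n},\ \xi_{j,n}$ | bumps and their random coefficients | Section 2 |
| $\gamma_j,\ \psi$ | weights and their decay rate | Condition 2.2 |
| $S,\ S_W,\ G$ | solution operators and Green's function | Section 2 |
| $[W]$ | time integral of the supremum norm of $W$ | Section 2 |
| $\alpha$ | interior Hölder exponent | (2.6) |
| $\mathcal C(X,r)$ | cone around the span of the peaks | Section 3.1 |
| $\mathcal F,\ m$ | space approximating slow solutions, and its dimension bound | Section 4 |
| $K,\ H_\beta$ | sensor map and regularized Hessian | Section 6 |
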